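# Loss of order under a Hölder condition for high order iterations with a frozen Fréchet derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterations with constant coefficients that use one derivative and $s$ function values per step. Repeated chord steps have order $s+1$ on smooth equations, and order $1+sq$ when the derivative is only $q$-Hölder. For $0<q<1$ we prove that exceeding the first order forces a loss in the second, already on the real line. Suppose that the order on analytic scalar equations is at least $s+1+g$, with $g\ge1$. Then the loss is at least $q(1-q)$. The fifth order iteration of Arroyo, Cordero and Torregrosa attains this bound: its order under the Hölder condition is exactly $(1+q)^2$. If all intermediate points are corrections of the Newton point, the loss is at least $gq(1-q)$, and an explicit family loses at most $(g+1)q(1-q)$ in every Banach space. If the points may cluster at $a$ different nonzero multiples of the Newton step, the least loss is comparable to $g/a$ as $g\to\infty$. Without any restriction on the points, it is at least $q(1-q)\sqrt{g/6}$. All orders refer to the error after one step.

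**Keywords:** Nonlinear equations; Frozen derivative; Hölder condition; Order of convergence; Lower bounds; Local convergence.

**Mathematics Subject Classification:** 65H05, 65J15.

## 1. Introduction

In Newton's method, much of the work goes into forming and inverting the derivative. Many iterations therefore keep one inverse for several substeps and combine the residuals so that the leading terms of the error cancel. The coefficients are found by Taylor expansion, but the iterations are then applied to equations for which this expansion does not exist. It is natural to ask what the cancellation costs on such equations.

Let $\mathcal X,\mathcal Y$ be Banach spaces and let $G:D\subseteq\mathcal X\to\mathcal Y$ be Fréchet differentiable on an open convex set. For the equation
$$G(x)=0,\tag{1.1}$$
Arroyo, Cordero and Torregrosa [2] proposed the iteration
$$
\begin{aligned}
y_n&=x_n-\Gamma_nG(x_n),\\
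z_n&=y_n-5\Gamma_nG(y_n),\\
x_{n+1}&=z_n-\tfrac15\Gamma_n[-16G(y_n)+G(z_n)],
\end{aligned}\tag{1.2}
$$
where $\Gamma_n=G'(x_n)^{-1}$. It has order five on smooth scalar equations. Three chord steps $v\mapsto v-\Gamma_nG(v)$ use the same number of evaluations and have order four.

The semilocal and local convergence of (1.2) under a Lipschitz condition is treated in [3, 4]. Singh, Gupta, Martínez and Hueso [1] extended both analyses to the condition $\|G'(x)-G'(y)\|\le K\|x-y\|^q$. Their theorems do not identify the order under this condition. Argyros and George weakened the semilocal hypotheses in [5] and studied general frozen Newton-like methods in [6]. Newton's method under a Hölder condition is analysed in [9]. These works give sufficient conditions for convergence.

In the opposite direction, Colbrook [11] recently proved the conjecture of Kung and Traub [10], and Castro Marín [12] proved a version for systems. These barriers bound the order in terms of the number of evaluations. We know of no earlier result in which a high order on smooth equations forces a low order on Hölder equations. The following example suggests such an effect.

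**Example 1.1.** *Let $G(x)=x+R(x)$ on $\mathbb R$, where $R(x)=|x|^{1+q}$ and $0<q<1$.*

For one step of (1.2) from a small $x\neq0$, we have $\Gamma=1+O(|x|^q)$, $y=q\Gamma|x|^{1+q}$ and $z\sim-4y$. Since $(1+q)^2<1+3q$, the new iterate is
$$(1-\Gamma)^2y+\left(\Gamma^2-\tfrac95\Gamma\right)R(y)-\tfrac15\Gamma R(z)\ \sim\ -\tfrac45(1+4^q)\,q^{1+q}\,|x|^{(1+q)^2}.$$
Thus every orbit starting at a small nonzero point has order exactly $(1+q)^2$. Three chord steps have order at least $1+3q$, so they are faster.

To see whether other coefficients can avoid this, we consider all iterations of the same type. A *frozen scheme with $s$ values* is a map $\Phi(x)=x^{(s)}$ given by
$$x^{(0)}=x,\qquad x^{(i)}=x-\sum_{j=0}^{i-1}\lambda_{ij}\Gamma G(x^{(j)}),\quad 1\le i\le s,\tag{1.3}$$
where $\Gamma=G'(x)^{-1}$ and the $\lambda_{ij}$ are real constants. Put $h=-\Gamma G(x)$ and define $N$ by
$$\Gamma G(x+u)=u-h+N(u),$$
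so that $N(0)=0$ and $N'(0)=0$. In terms of $u_i=x^{(i)}-x$, the scheme becomes
$$u_i=\alpha_ih-\sum_{j=1}^{i-1}\beta_{ij}N(u_j),\tag{1.4}$$
with real constants $\alpha_i,\beta_{ij}$. Conversely, every recursion (1.4) comes from a scheme (1.3).

We call $A=\{0,1,\alpha_1,\dots,\alpha_{s-1}\}$ the set of *abscissae*, and write $a=|A|-1$ for the number of nonzero ones. The scheme is *centred* if $\alpha_1=\dots=\alpha_{s-1}=1$. This means that it begins with the Newton point and obtains the other intermediate points by correcting it with the later residuals. Both (1.2) and the chord method are centred.

Consider the estimate
$$\Phi(x)-x^*=O(|x-x^*|^p)\qquad(x\to x^*)\tag{1.5}$$
at a simple zero $x^*$ of a real function $G$. The constant may depend on $G$. The scheme has *classical order at least $p$* if (1.5) holds for every analytic $G$. Its *Hölder order* $p(q)$ is the supremum of the $p$ for which (1.5) holds for every $G$ with a $q$-Hölder derivative. Always $p(q)\geq1$.

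The method of $s$ chord steps [7, 8] has classical order $s+1$. Under the Hölder condition each of its substeps contributes a factor $O(|x-x^*|^q)$, which gives the exponent $1+sq$. Accordingly, we say that a scheme has *gain at least $g$*, for an integer $g$, if its classical order is at least $s+1+g$. Its *loss* is
$$\Delta=1+sq-p(q).$$

In this paper we bound the loss from below in terms of the gain, independently of $s$. Let $0<q<1$ and $g\ge1$. For centred schemes we prove $\Delta\ge gq(1-q)$, and this is sharp to within $q(1-q)$. For arbitrary frozen schemes we prove
$$\Delta\ge q\max\left\{(1-q)\left\lceil\frac g{3a}\right\rceil,\ a-1\right\},$$
and we show that the rate $g/a$ is correct as $g\to\infty$. In particular, the error bounds of [1] can be raised to order $(1+q)^2$ near a simple zero, and no frozen scheme with three values and classical order five does better.

Section 2 contains the lower bounds. Section 3 gives the local convergence analysis of the schemes that show their sharpness. Section 4 draws the conclusions.

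## 2. Lower bounds for the loss of order

In this section $0<q<1$, and a frozen scheme with gain at least $g\ge1$ is fixed. Applying it to a linear function shows that $\alpha_s=1$. We attach a polynomial $Q$ to the scheme. A large gain will force $Q$ to have a large weighted degree, and this in turn will produce Hölder equations on which the scheme is slow.

The expansion used below is a scalar analogue of Butcher's series, and Lemma 2.1(ii) adapts the classical argument that an explicit Runge–Kutta method with $s$ stages has order at most $s$ [13]. Cancellations peculiar to scalar problems are also known in that theory [14].

### 2.1. Properties of the polynomial $Q$

Frozen schemes commute with affine changes of the variable and are unchanged when $G$ is multiplied by a nonzero constant. We therefore consider one step from $u=0$ for
$$u-1+n(u)=0,\qquad n(0)=n'(0)=0,\tag{2.1}$$
with $n$ small. Let $u^*$ be the root near $1$ and put $e(n)=u_s-u^*$.

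Near each $\alpha\in A$, replace $n$ by a formal series $\sum_{k\ge0}X_{\alpha,k}(u-\alpha)^k$. The differences $\delta_i=u_i-\alpha_i$ and $\delta^*=u^*-1$ are then formal series in the $X_{\alpha,k}$, determined by
$$\delta_i=-\sum_{j<i}\beta_{ij}\sum_{k\geq0}X_{\alpha_j,k}\,\delta_j^k,\qquad \delta^*=-\sum_{k\geq0}X_{1,k}\,(\delta^*)^k.\tag{2.2}$$
Let $E_d$ be the homogeneous part of degree $d$ of $\delta_s-\delta^*$. If $\nu$ is analytic near the points of $A$, write $E_d[\nu]$ for its value at $X_{\alpha,k}=\nu^{(k)}(\alpha)/k!$. For small $t$,
$$e(t\nu)=\sum_{d\ge1}t^dE_d[\nu].\tag{2.3}$$

Define $Q(W)$ by substituting in $E_s$
$$X_{\alpha,0}=\alpha^2,\qquad X_{\alpha,1}=2\alpha,\qquad X_{\alpha,k}=W_{\alpha,k}\quad(k\ge2).$$
Thus the values and slopes are those of $u^2$, while the higher coefficients are free.

**Lemma 2.1.** *(i) Every monomial $X_{\gamma_1,k_1}\cdots X_{\gamma_d,k_d}$ of $E_d$ satisfies $k_1+\dots+k_d=d-1$. In particular, $E_d$ and $Q$ are polynomials.*

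*(ii) $Q(0)=(-2)^{s-1}$.*

*Proof.* (i) Suppose that each of $k$ monomials has degree one greater than the sum of its second indices. Their product with $X_{\alpha,k}$ has the same property. The claim follows from (2.2) by induction on the degree.

(ii) Take $\nu(u)=\alpha^2+2\alpha(u-\alpha)$ near each $\alpha$. For $n=t\nu$, induction shows that $u_i$ is a polynomial in $t$ of degree at most $i-1$. On the other hand, $u^*=1-t/(1+2t)$. Hence the coefficient of $t^s$ in $u_s-u^*$ is $(-2)^{s-1}$. $\square$

For a monomial $W^\mu$, let
$$|\mu|=\sum\mu_{\alpha,k},\qquad \operatorname{wt}\mu=\sum(k-1)\mu_{\alpha,k}.$$
Let $J$ be the largest weight of a monomial of $Q$. It is well defined because $Q\neq0$.

**Lemma 2.2.** *Let $H(h,x)$ be analytic near $(0,0)$ and divisible by $x^2$. Put $\nu_h(u)=h^{-2}H(h,hu)$. Then $E_s[\nu_h]=O(h^g)$ as $h\to0$.*

*Proof.* Fix $\lambda\in\mathbb R$. The function $G_h(x)=x-h+\lambda H(h,x)$ has a simple zero $x^*(h)=h+O(h^2)$, analytic in $h$. Let $\Phi_h$ be the scheme applied to $G_h$.

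The function $\Phi_h(x)-x^*(h)$ is jointly analytic near $(0,0)$. For every small $h$, its $x$-derivatives of order at most $s+g$ vanish at $x=x^*(h)$. By Taylor's formula, its value at $x=0$ is $O(h^{s+1+g})$. After the substitution $x=hu$, this says that
$$e(\lambda h\nu_h)=O(h^{s+g}).$$

The function $e(t\nu_h)=\sum c_{dj}t^dh^j$ is also jointly analytic near $(0,0)$. We have shown that $\sum_{d+j=m}c_{dj}\lambda^d=0$ for every $\lambda$ and every $m<s+g$. Hence $c_{sj}=0$ for $j<g$, and (2.3) gives the result. $\square$

**Lemma 2.3.** *(i) If the scheme is centred, then $g\le J$.*

*(ii) In general, $g\le3aJ$.*

*Proof.* In each case we choose $H$ so that Lemma 2.2 becomes a statement about the multiplicity of a zero of a nonzero polynomial in one variable.

(i) Only the variables $X_k=X_{1,k}$ occur in $E_s$. By Lemma 2.1(i), a monomial $\prod X_k^{m_k}$ of $E_s$ has
$$m_0=1+\sum_{k\ge2}(k-1)m_k,\qquad m_1=s-1-\sum_{k\ge2}km_k.$$
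Consequently
$$E_s=X_0X_1^{s-1}P(\xi_2,\xi_3,\dots),\qquad \xi_k=\frac{X_0^{k-1}X_k}{X_1^k},$$
for a polynomial $P$. Since $Q=2^{s-1}P\big((2^{-k}W_{1,k})_k\big)$, the polynomial $P$ has weighted degree $J$, and $P(0)\ne0$.

Apply Lemma 2.2 to
$$H(x)=\left(\sqrt{1+x}-1\right)^2=x+2-2\sqrt{1+x}.$$
Here $X_k=h^{k-2}H^{(k)}(h)/k!$. With $w=\sqrt{1+h}$,
$$H(h)=(w-1)^2,\qquad H'(h)=\frac{w-1}w,\qquad \frac{H^{(k)}(h)}{k!}=-2\binom{1/2}kw^{1-2k}\quad(k\ge2).$$
Putting $z=1-1/w$, we obtain
$$\xi_k=-2\binom{1/2}k z^{k-2}(1-z).$$
This is a polynomial in $z$ of degree $k-1$ that vanishes at $z=1$. Hence $P(\xi(z))$ has degree at most $J$ and is nonzero at $z=1$.

As $h\to0$, we have $X_0\to\frac14$, $X_1\to\frac12$ and $z\sim h/2$. Lemma 2.2 therefore shows that $P(\xi(z))$ is divisible by $z^g$. Thus $g\le J$.

(ii) Let $f(u)=\prod_{\alpha\in A}(u-\alpha)$, which has degree $a+1$. By Hermite interpolation, there is a polynomial $T$ of degree less than $(s+1)(a+1)$ whose derivatives of orders $0,\dots,s$ at each $\alpha\in A$ agree with those of $\alpha^2+2\alpha(u-\alpha)$. The difference $T-u^2$ is divisible by $f^2$. Repeated division by $f$ gives
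$$T=u^2+\sum_{k=2}^sr_kf^k,\qquad \deg r_k\le a.$$
Define
$$T_z=u^2+\sum_{k=2}^sz^{k-1}r_kf^k.$$
At each $\alpha\in A$, this polynomial has value $\alpha^2$ and slope $2\alpha$. For $k\geq2$, its $k$th Taylor coefficient at $\alpha$ has degree at most $k-1$ in $z$. Hence $E_s[T_z]$ is a polynomial in $z$ of degree at most $J$. Its value at $z=1$ is $Q(0)\ne0$.

For $k\ge2$ we have
$$\deg(r_kf^k)-2\le a+k(a+1)-2\le3a(k-1).$$
Therefore $H(h,x)=h^2T_{h^{3a}}(x/h)$ is a polynomial in $(h,x)$. It is divisible by $x^2$ because $f(0)=0$. By Lemma 2.2, the nonzero polynomial $E_s[T_{h^{3a}}]$ is divisible by $h^g$. Its degree in $h$ is at most $3aJ$, so $g\le 3aJ$. $\square$

### 2.2. Test equations with a Hölder derivative

In this subsection we construct equations on which the scheme has a large error. Write $[\,\cdot\,]_q$ for the Hölder seminorm on $\mathbb R$. The first lemma passes from a family of test equations to the Hölder order, whose definition concerns one fixed function at a time.

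**Lemma 2.4.** *For small $t>0$, let $n_t\in C^\infty(\mathbb R)$ satisfy*
$$n_t(0)=n_t'(0)=0,\qquad [n_t']_q\le Ct,\qquad |e(n_t)|\ge ct^\gamma,$$
*where $c,C>0$. Then $p(q)\le1+q\gamma$.*

*Proof.* Suppose that (1.5) holds with exponent $p$ for every function with a $q$-Hölder derivative.

Let $\mathcal B$ be the Banach space of all $\varphi\in C^1(\mathbb R)$ with $\varphi(0)=\varphi'(0)=0$ and finite norm $\|\varphi\|=[\varphi']_q$. Let $\mathcal B_0$ be the closure of the subspace of functions that vanish near $0$. If $\varphi\in\mathcal B$ is $C^2$ near $0$, then $\varphi\in\mathcal B_0$. Indeed, its product with a smooth cutoff at scale $\delta$ has norm $O(\delta^{1-q})$.

Let $\Phi_\varphi$ be the scheme applied to $x+\varphi(x)$. The sets
$$\{\varphi\in\mathcal B_0:\ \|\varphi\|\le1,\ \ |\Phi_\varphi(x)|\le m|x|^p\ \text{ for } |x|\le1/m\},\qquad m=2,3,\dots,$$
are closed and cover the unit ball of $\mathcal B_0$. By Baire's theorem, one of them contains a closed ball of some radius $\sigma>0$ whose centre $\varphi_0$ vanishes near $0$.

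For $\|\varphi\|\le\sigma$ and small $x$, all points used to compute $\Phi_\varphi(x)$ are $O(|x|)$, uniformly in $\varphi$. Thus $\Phi_{\varphi_0+\varphi}=\Phi_\varphi$ on a fixed neighbourhood of $0$. There is therefore $\rho>0$ such that
$$|\Phi_\varphi(x)|\le m|x|^p\qquad(\varphi\in\mathcal B_0,\ \|\varphi\|\le\sigma,\ |x|\le\rho).\tag{2.4}$$

Let $u^*=1+O(t)$ be the root of (2.1) for $n=n_t$. Put $h=(2Ct/\sigma)^{1/q}$ and define $\varphi$ by
$$x+\varphi(x)=h\,\frac{u-1+n_t(u)}{1+n_t'(u^*)},\qquad u=u^*+\frac xh.$$
For small $t$, we have $\varphi\in\mathcal B_0$ and $\|\varphi\|\le2Cth^{-q}=\sigma$. Affine invariance gives $\Phi_\varphi(-hu^*)=h\,e(n_t)$. By (2.4),
$$|e(n_t)|=O(h^{p-1})=O(t^{(p-1)/q}).$$
Hence $(p-1)/q\le\gamma$. $\square$

**Lemma 2.5.** $\Delta\ge q(1-q)J$.

*Proof.* For parameters $t$ and $Z=(Z_{\alpha,k})$, with $\alpha\in A$ and $2\le k\le s$, put
$$\psi_\alpha(v)=\alpha^2+2\alpha tv+\sum_{k=2}^sZ_{\alpha,k}v^k.$$
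Define $v_i=-\sum_{j<i}\beta_{ij}\psi_{\alpha_j}(v_j)$, and let $v^*$ be the solution of $v=-\psi_1(v)$ near $-1$. Then
$$\Psi(t,Z)=v_s-v^*=\sum_{i,\mu}c_{i,\mu}t^iZ^\mu$$
is analytic near $(0,0)$. Fix a compact interval $I$ whose interior contains $v_1,\dots,v_s,v^*$ for all small $(t,Z)$.

If $n(\alpha+tv)=t\psi_\alpha(v)$ for all $\alpha\in A$ and $v\in I$, then $u_i=\alpha_i+tv_i$ and $u^*=1+tv^*$. Hence
$$e(n)=t\Psi(t,Z).\tag{2.5}$$

First apply (2.5) to a function that equals
$$t\Big(\alpha^2+2\alpha(u-\alpha)+\sum_kW_{\alpha,k}(u-\alpha)^k\Big)$$
near each $\alpha$. This corresponds to $Z_{\alpha,k}=t^kW_{\alpha,k}$. Comparison with (2.3) shows that the coefficient of $W^\mu$ in $Q$ is $c_{i,\mu}$, where $i=s-1-\operatorname{wt}\mu-|\mu|$.

Choose a monomial $W^\mu$ of $Q$ of weight $J$. Then $c_{i,\mu}\neq0$ for the corresponding $i$. Since $|\mu|\le J$,
$$\gamma:=1+i+(1+q)|\mu|=s-J+q|\mu|\le s-(1-q)J.\tag{2.6}$$

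Next choose $L,\chi\in C_c^\infty(\mathbb R)$ such that $L(u)=\alpha^2+2\alpha(u-\alpha)$ near each $\alpha\in A$, and $\chi=1$ on $I$. For a fixed real vector $Y=(Y_{\alpha,k})$, set
$$n_t(u)=tL(u)+t^{2+q}\sum_{\alpha\in A}\chi\Big(\frac{u-\alpha}t\Big)\sum_{k=2}^sY_{\alpha,k}\Big(\frac{u-\alpha}t\Big)^k.$$
For small $t$, we have $n_t(0)=n_t'(0)=0$. Each term in the sum over $\alpha$ has the form $t^{2+q}\phi((u-\alpha)/t)$ with a fixed $\phi\in C_c^\infty$, and its derivative has seminorm $t[\phi']_q$. Thus $[n_t']_q=O(t)$.

For small $t$, formula (2.5) applies with $Z=t^{1+q}Y$ and gives
$$e(n_t)=\sum_{i,\mu}c_{i,\mu}Y^\mu\,t^{1+i+(1+q)|\mu|}.$$
This series converges absolutely, and only finitely many of its exponents lie below any given bound. The coefficient of $t^\gamma$ is a polynomial in $Y$. It is nonzero, because $\gamma$ and $\mu$ determine $i$, so the monomial chosen above cannot cancel.

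Fix $Y$ at which this polynomial does not vanish. The first nonzero term of the series then has exponent at most $\gamma$, so $|e(n_t)|\ge ct^\gamma$ for small $t$. Lemma 2.4 and (2.6) give $p(q)\le1+sq-q(1-q)J$. $\square$

**Lemma 2.6.** *If $\ell$ of the numbers $\alpha_1,\dots,\alpha_{s-1}$ differ from $1$, then $\Delta\ge q\ell$.*

*Proof.* Take $L\in C_c^\infty(\mathbb R)$ equal to $u$ near $1$ and to $0$ near the other points of $A$. Let $n_t=tL$. For small $t$, each $u_i$ is a polynomial in $t$ whose degree is at most the number of indices $j<i$ with $\alpha_j=1$. In particular, $\deg u_s\le s-1-\ell$.

Since $u^*=1/(1+t)$, the coefficient of $t^{s-\ell}$ in $e(n_t)$ is nonzero. Apply Lemma 2.4 with $\gamma=s-\ell$. $\square$

### 2.3. Main theorem

The two preceding subsections now give the lower bounds.

**Theorem 2.1.** *Let $0<q<1$. Consider a frozen scheme (1.3) with $s$ values, $a$ nonzero abscissae and classical order at least $s+1+g$, where $g\ge1$ is an integer.*

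*(i) If the scheme is centred, then*
$$p(q)\le1+sq-g\,q(1-q).$$

*(ii) In every case,*
$$\Delta\ge q(1-q)\left\lceil\frac g{3a}\right\rceil\qquad\text{and}\qquad\Delta\ge q(a-1).$$

*(iii) Whatever the values of $s$ and $a$,*
$$\Delta\ge\min\{q,\ gq(1-q)\}\qquad\text{and}\qquad\Delta\ge q(1-q)\sqrt{g/6}.$$

*Proof.* Lemmas 2.3 and 2.5 give (i) and the first inequality of (ii). The second follows from Lemma 2.6, since $\ell\ge a-1$.

A scheme that is not centred has $\ell\ge1$, and hence $\Delta\ge q$. Together with (i), this proves the first inequality of (iii).

Finally, (ii) gives $\Delta(\Delta+q)\ge q^2(1-q)g/3$. It also gives $\Delta\ge q(1-q)$, so that $\Delta+q\le2\Delta/(1-q)$. Therefore $\Delta^2\ge q^2(1-q)^2g/6$. $\square$

Since all the test equations are scalar, these bounds also limit any one-step error estimate that is asserted for general Banach spaces.

## 3. Local convergence analysis

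In this section we show how closely the bounds of Theorem 2.1 can be attained. Besides (1.2), we use the following iteration, defined for each integer $g\ge1$:
$$
\begin{aligned}
y&=x_n-\Gamma_nG(x_n),\qquad z=y-3\Gamma_nG(y),\\
v_0&=y-\tfrac13\Gamma_n[5G(y)+G(z)],\\
r_j&=\Gamma_nG(v_j),\\
v_{j+1}&=v_j-2r_j+\Gamma_n[G(z+r_j)-G(z)],\qquad0\le j<g,\\
x_{n+1}&=v_g.
\end{aligned}\tag{3.1}
$$
It is a centred frozen scheme with $s=2g+3$ values.

### 3.1. Centred schemes

We measure all points from the current iterate $x$, as in (1.4), and put $u^*=x^*-x$. Thus $u^*=h-N(u^*)$. Both (1.2) and the first two lines of (3.1) take the form
$$b=N(h),\qquad z=h-\kappa b,\qquad v_0=h-\Big(1-\frac1\kappa\Big)N(h)-\frac1\kappa N(z).\tag{3.2}$$
For (1.2), we have $\kappa=5$ and the output is $v_0$. For (3.1), we have $\kappa=3$.

The remaining substeps of (3.1) are $v_{j+1}=v_j-r_j+N(z+r_j)-N(z)$. Put $d_j=v_j-u^*$ and
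$$U_j=\int_0^1N'(u^*+\theta d_j)\,d\theta,\qquad V_j=\int_0^1N'(z+\theta r_j)\,d\theta.$$
Then $r_j=(I+U_j)d_j$, and therefore
$$d_{j+1}=(V_j-U_j+V_jU_j)\,d_j.\tag{3.3}$$

**Theorem 3.1.** *Let $0<q\le1$. Suppose that $x^*\in D$, that $G(x^*)=0$, that $G'(x^*)$ has a bounded inverse, and that*
$$\|G'(x^*)^{-1}(G'(x)-G'(y))\|\le K\|x-y\|^q,\qquad x,y\in D.$$
*Put $p=(1+q)^2$ for (1.2), and $p=(1+q)(1+(g+1)q)$ for (3.1). There is $\rho>0$ such that, for $x_0\in B(x^*,\rho)$, the iterates are defined, stay in this ball, converge to $x^*$ and satisfy*
$$\|x_{n+1}-x^*\|\le C\,K^{(p-1)/q}\,\|x_n-x^*\|^p.$$
*The constant $C$ depends only on $q$ and the scheme. Each chord step appended to the scheme raises this exponent by $q$.*

*Proof.* Let $\eta=\|x-x^*\|$ be small and put $\varepsilon=2K\eta^q\le1$. The symbol $\lesssim$ hides constants that depend only on $q$ and the scheme.

The Banach lemma gives $\|\Gamma G'(x^*)\|\le2$. Hence $N'$ has Hölder constant $2K$, and $\|N'(u)\|\lesssim\varepsilon$ whenever $\|u\|\lesssim\eta$. All points below have norm $\lesssim\eta$, so the evaluations are defined for small $\eta$.

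Put $w=h-b$. From $u^*=h-N(u^*)$ we obtain
$$\|h-u^*\|+\|b\|+\|z-u^*\|\lesssim\varepsilon\eta,\qquad \|w-u^*\|=\|N(h)-N(u^*)\|\lesssim\varepsilon^2\eta.$$
By (3.2),
$$d_0=\big[N(u^*)-N(w)\big]+\Big[N(w)-\Big(1-\frac1\kappa\Big)N(h)-\frac1\kappa N(z)\Big].$$
The first bracket has norm $\lesssim\varepsilon^3\eta$. In the second, expand $N(h)$ and $N(z)$ about $w$. The linear terms cancel because $w=(1-1/\kappa)h+z/\kappa$. Its norm is therefore $\lesssim K\|b\|^{1+q}\lesssim\varepsilon^{2+q}\eta$. Thus
$$\|d_0\|\lesssim\varepsilon^{2+q}\eta,$$
which is the estimate for (1.2).

If $\|d_j\|\lesssim\varepsilon\eta$, then the arguments of $N'$ in $U_j$ and $V_j$ are at distance $\lesssim\varepsilon\eta$ from each other. Hence
$$\|V_j-U_j\|\lesssim\varepsilon^{1+q},\qquad\|V_jU_j\|\lesssim\varepsilon^2.$$
Induction in (3.3) gives $\|d_g\|\lesssim\varepsilon^{2+q+g(1+q)}\eta$, which is the estimate for (3.1).

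A chord step replaces $v$ by $h-N(v)$, whose error is $\|N(v)-N(u^*)\|\lesssim\varepsilon\|v-u^*\|$. This proves the last assertion. Finally, choose $\rho$ so small that $CK^{(p-1)/q}\rho^{p-1}\le\frac12$. Invariance of the ball and convergence follow. $\square$

When $G$ is an analytic scalar function with a simple zero, $|h|$ is comparable to $|x-x^*|$. Also, each derivative of $N$ is bounded near $0$, uniformly for $x$ near $x^*$. We use these facts in the next two lemmas. The order five of (1.2) is due to [2], and we include the short verification.

**Lemma 3.1.** *The iteration (1.2), followed by any number of chord steps, has gain at least $1$. The iteration (3.1) has gain at least $g$.*

*Proof.* Write $N(u)=cu^2+O(u^3)$. For $\kappa=5$, expansion about $h$ gives
$$
\begin{aligned}
v_0&=h-b+N'(h)b-\tfrac52N''(h)b^2+O(h^5),\\
u^*&=h-b+N'(h)b-N'(h)^2b-\tfrac12N''(h)b^2+O(h^5).
\end{aligned}
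$$
Since $N'(h)^2-2N''(h)b=O(h^3)$, the error is $O(h^5)$. Each further chord step uses one value and multiplies the error by $O(h)$.

For $\kappa=3$, the preceding proof with $q=1$ gives $d_0=O(h^4)$. Moreover, $z-u^*=-2ch^2+O(h^3)$. As long as $d_j=O(h^4)$, it follows that
$$V_j-U_j=-4c^2h^2+O(h^3),\qquad V_jU_j=4c^2h^2+O(h^3).$$
By (3.3), $d_{j+1}=O(h^3)d_j$. The classical order is thus at least $3g+4=s+1+g$. $\square$

### 3.2. Schemes with several abscissae

The next construction shows that the factor $1/a$ in Theorem 2.1(ii) cannot be removed. It prepares an accurate approximation of $1/(1+N'(u^*))$ once and then applies it many times.

**Lemma 3.2.** *Let $a,k\ge1$ be integers. There is a constant $C_{a,k}$ such that, for every $n\geq 1$, some frozen scheme with $a$ nonzero abscissae and*
$$s=C_{a,k}+n\big(2k+a(a+1)\big)$$
*values has classical order at least $nk(a+2)$.*

*Proof.* Put $M=k(a+2)$ and $\theta_i=i/a$ for $1\le i\le a$. We use the form (1.4), and call a quantity *small* if it is a fixed linear combination of values of $N$ already computed. Small quantities are $O(h^2)$. Adding one to a point does not change its abscissa.

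For $L\ge1$, choose weights $f^L_0,\dots,f^L_L$ such that $\sum_lf_l^L\phi(l)=\phi'(0)$ for all polynomials $\phi$ of degree at most $L$.

*Step 1: an approximate identity.* With $M$ chord steps, compute $\bar u=u^*+O(h^M)$. Put $m=N'(\bar u)=O(h)$. Solve the Vandermonde systems
$$\sum_{i=1}^ac_i\theta_i^j=\frac1{j+1}\quad(0\le j<a),\qquad\sum_{i=1}^a\tilde c_i\theta_i^j=j\quad(2\le j\le a+1),$$
and set
$$S=\sum_ic_iN''(\theta_i\bar u),\qquad B=\sum_i\tilde c_iN(\theta_i\bar u).$$
The quantity $B$ is small. The numbers $m$ and $S$ are used only in the analysis.

Taylor's formula gives $\bar uS=m+O(h^{a+1})$ and $B=\bar um+O(h^{a+2})$. Hence
$$\zeta:=m^2-SB=O(h^{a+2}).$$
Define
$$w=B\sum_{j=0}^{k-1}m^{2(k-1-j)}\zeta^j\ \sum_{l=0}^{M-1}(-m)^l=O(h^{2k}).$$
Then $Sw=(m^{2k}-\zeta^k)\sum_{l<M}(-m)^l$. Since $\zeta^k=O(h^M)$,
$$\frac1{1+m}=\sum_{j=0}^{2k-1}(-m)^j+Sw+O(h^M).\tag{3.4}$$

*Step 2: computation of $w$.* The quantity $w$ is $B$ times a fixed polynomial in $m$ and $SB$. It is therefore obtained from $B$ by finitely many linear combinations and operations $v\mapsto mv$ and $v\mapsto SBv$. For small $v$,
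$$
\begin{aligned}
mv&=\sum_jf_j^MN(\bar u+jv)+O(h^M),\\
SBv&=\sum_{i,j,l}c_if_j^Mf_l^MN(\theta_i\bar u+jv+lB)+O(h^M).
\end{aligned}
$$
The sums on the right are again small. Using them in place of the two operations, we compute a small quantity $\tilde w=w+O(h^M)$.

We also compute $N(\bar u)$ and the values $N(\theta_i\bar u+l\tilde w)$ for $1\le i\le a$ and $0\le l\le a$. The number $C_{a,k}$ of values used so far depends only on $a$ and $k$.

*Step 3: a cycle.* Let $v$ have abscissa $1$ and error $d=v-u^*=O(h^M)$. Compute the small quantities
$$r_0=v-h+N(v),\qquad r_{j+1}=N(\bar u)-N(\bar u+r_j)\quad(0\le j\le2k-2),$$
$$r^*=\sum_{i=1}^a\sum_{l=0}^ac_if_l^a\big[N(\theta_i\bar u+l\tilde w+r_0)-N(\theta_i\bar u+l\tilde w)\big].$$
This takes $2k+a(a+1)$ new values. Since $\tilde w^{a+1}=O(h^M)$, Taylor's formula gives
$$
\begin{aligned}
r_0&=(1+m+O(h^M))\,d,\\
r_j&=((-m)^j+O(h^M))\,r_0,\\
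r^*&=(Sw+O(h^M))\,r_0.
\end{aligned}
$$
By (3.4), the point $v-\sum_{j<2k}r_j-r^*$ has error $O(h^M)d$. Its abscissa is again $1$.

Starting from $v=\bar u$, perform $n$ cycles. The final error is $O(h^{nM})$, and every point at which $N$ was evaluated has its abscissa among $\theta_1,\dots,\theta_a$. $\square$

**Theorem 3.2.** *Let $0<q<1$.*

*(i) For every $s\ge3$, the least loss of a frozen scheme with $s$ values and gain at least $1$ is exactly $q(1-q)$. It is attained by (1.2) followed by $s-3$ chord steps.*

*(ii) For every $g\ge1$, the infimum of the loss over centred schemes with gain at least $g$ lies between $gq(1-q)$ and $(g+1)q(1-q)$.*

*(iii) Let $\Lambda_a(g)$ be the infimum of the loss over frozen schemes with at most $a$ nonzero abscissae and gain at least $g$. Then*
$$\frac{q(1-q)}{3a}\le\liminf_{g\to\infty}\frac{\Lambda_a(g)}g\le\limsup_{g\to\infty}\frac{\Lambda_a(g)}g\le\frac{2q}a.$$

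*Proof.* All the lower bounds come from Theorem 2.1. The upper bounds in (i) and (ii) follow from Theorem 3.1, Lemma 3.1 and the identities
$$
\begin{aligned}
(1+q)^2+(s-3)q&=1+sq-q(1-q),\\
(1+q)(1+(g+1)q)&=1+(2g+3)q-(g+1)q(1-q).
\end{aligned}
$$

For (iii), fix $k>a+1$. The scheme of Lemma 3.2 has gain at least $na(k-a-1)-C_{a,k}-1$. Its loss is at most $sq$, because $p(q)\ge1$. Take the least $n$ for which this gain reaches $g$. Then
$$\limsup_{g\to\infty}\frac{\Lambda_a(g)}g\le q\,\frac{2k+a(a+1)}{a(k-a-1)}.$$
Letting $k\to\infty$ completes the proof. $\square$

### 3.3. Examples

**Example 3.1.** *Take $q=\frac12$.*

Table 1 lists the orders guaranteed above. For the schemes with positive gain, the last column gives the upper bound of Theorem 2.1(i).

Table 1: Comparison of orders for $q=1/2$.

| Scheme | Values $s$ | Classical order at least | Hölder order at least | Hölder order at most |
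|---|---|---|---|---|
| Chord steps | 3 | 4 | 2.5 | – |
| (1.2) | 3 | 5 | 2.25 | 2.25 |
| Chord steps | 7 | 8 | 4.5 | – |
| (3.1), $g=2$ | 7 | 10 | 3.75 | 4 |
| Chord steps | 23 | 24 | 12.5 | – |
| (3.1), $g=10$ | 23 | 34 | 9.75 | 10 |

**Example 3.2.** *Take $q=1$.*

By Theorem 3.1, the scheme (3.1) has order at least $2g+4=s+1$ under a Lipschitz condition, like the chord method with the same number of values. By Lemma 3.1, its gain is at least $g$. Thus arbitrarily large gains cost nothing in the Lipschitz case, and the restriction $q<1$ is necessary for a positive loss.

## 4. Conclusions

For frozen schemes with constant coefficients and $0<q<1$, every gain over the chord method on analytic scalar equations forces a loss under the Hölder condition. The iteration (1.2) has Hölder order exactly $(1+q)^2$, and its loss $q(1-q)$ is the smallest possible for a scheme with positive gain. For centred schemes, the least loss per unit of gain tends to exactly $q(1-q)$. With $a$ nonzero abscissae this rate is comparable to $1/a$, for fixed $q$, and no choice of coefficients keeps the loss bounded as the gain grows.

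We have not determined the exact value in Theorem 3.2(ii) for $g\ge2$. Nor have we shown that the square root in Theorem 2.1(iii) is sharp.
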